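# Minimax Estimation for Functional Difference-in-Differences from Sparse to Dense Observation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the minimax integrated risk for the functional average treatment effect on the treated when each of $n$ units is measured with noise at $m$ random times per period. The result holds for every $m\ge1$ and all Hölder orders of the unknown propensity score and outcome regression, under a smoothness condition on the unknown covariate density. The optimal estimator applies its high-resolution covariate adjustment only along directions learned from cross-products of measurements, within units and between units with nearby covariates. We also determine the best rate among estimators that are linear in the measurements. It coincides with the pointwise minimax rate, sets the optimal width of confidence bands, and can be slower by a power of $n$. In one smoothness region, two measurements per period give a better exponent than one. In another, a single measurement attains the complete-curve rate, whereas linear estimators need polynomially many.

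## 1 Introduction

Many interventions are evaluated on outcomes that are curves, such as daily load profiles or biomarker trajectories, and the curves are often seen only through a few noisy readings. How accurately can the effect curve be recovered from $n$ units with $m$ readings each, and how many readings are as good as a complete curve? Without confounding, Cai and Yuan (2011) answer both questions. A mean curve of smoothness $\gamma$, sampled at independent times, has minimax integrated risk $n^{-1}+(nm)^{-2\gamma/(2\gamma+1)}$.

Difference-in-differences (DiD) under conditional parallel trends also requires covariate adjustment (Abadie, 2005; Sant'Anna and Zhao, 2020). For scalar outcomes, Robins et al. (2008, 2009) quantify the cost of such adjustment. If the propensity score and outcome regression have smoothness $\alpha$ and $\beta$ in $d$ covariates, and the covariate density is regular enough, the minimax squared error is $n^{-1}+n^{-4(\alpha+\beta)/(d+2\alpha+2\beta)}$.

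Causal methods for curves include those of Ecker et al. (2024) and Testa et al. (2026). Our starting point is Nie, Ling and Ran (2026), who obtain efficient inference for covariate-adjusted functional DiD when every trajectory is reconstructed with error $o_p(n^{-1/2})$. Their constructions use $m\gg n\log n$ for curves in a fixed span and $m\gg n^{5/2}\log n$ for twice differentiable curves, and they leave sparse records open. Heinrichs and Schumann (2026) treat a growing common grid under unconditional parallel trends. For effects indexed by a covariate or a dose, localized higher-order corrections are developed by Kennedy et al. (2024) and Bonvini and Kennedy (2022). Liu and Neykov (2026) show that the conditional treatment effect has the same minimax exponent under pointwise and integrated loss.

We show that an effect curve behaves differently, because one propensity score acts on all time points. The fine-scale confounding bias is the product of a matrix of outcome coefficients and a single vector of covariate imbalances. It can be large only along the leading singular directions of that matrix, and these can be learned from the controls. Measurements at other times then help to remove confounding at a given time, beyond what smoothing provides.

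Theorem 1 gives the resulting minimax rate for all $m$. Theorem 2 gives the optimal rate for response-linear estimators, a class that includes weighting, matching, and doubly robust or higher-order estimators built from linear smoothers. Theorems 3 and 4 show that this second rate governs pointwise estimation and confidence bands. To our knowledge, neither the rate in Theorem 1 nor its separation from the second rate has been obtained before.

Several tools are borrowed. The second-order statistic and the random perturbation of covariate cubes follow Robins et al. (2008, 2009). Off-diagonal products are standard for sparse curves (Yao et al., 2005), and Kong et al. (2020) learn subspaces from products of independent regression estimates. We use the robust matrix mean of Minsker (2018). Assouad's method is combined with nuisance mixtures as in Bonvini et al. (2023). One of our priors hides a direction in an isotropic law, in the spirit of Diakonikolas et al. (2017).

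Sections 2–4 present the estimator, its risk and inference, and Section 5 discusses limitations. All proofs are in the Appendix.

## 2 Methodology

### 2.1 Setup and Notation

Unit $i$ has covariates $X_i\in[0,1]^d$, group $D_i\in\{0,1\}$, and continuous curves $Y_{i0},Y_{i1}$ on $[0,1]$. Put $\Delta Y_i=Y_{i1}-Y_{i0}$. We observe $X_i$, $D_i$, the times $t_{iTj}$, and
$$Z_{iTj}=Y_{iT}(t_{iTj})+\varepsilon_{iTj},\qquad T=0,1,\quad j=1,\dots,m .$$
The quadruple $(t_{i0j},Z_{i0j},t_{i1j},Z_{i1j})$ is called a *visit*.

The symbol $\|\cdot\|$ denotes the Euclidean, operator or $L^2$ norm. The Hölder norm of order $q$ is $\|\cdot\|_{C^q}$; order one means Lipschitz and order zero means the supremum norm.

### 2.2 Target Estimand and Identification

With superscripts denoting potential outcomes, the target is $\tau_0=E(Y_1^1-Y_1^0\mid D=1)$. Write $\pi_0(x)=P(D=1\mid X=x)$ and $\mu_0(x)=E(\Delta Y\mid X=x,D=0)$. Let $f_0$ and $f_1$ be the covariate densities of the control and treated groups.

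**Assumption 1 (Identification).** We have $Y_0=Y_0^0=Y_0^1$ and $Y_1=Y_1^D$. The conditional mean $E(Y_1^0-Y_0^0\mid X,D)$ does not depend on $D$, and $c_0\le\pi_0\le1-c_0$.

As in Nie et al. (2026), this gives
$$\tau_0=E(\Delta Y\mid D=1)-\int\mu_0(x)f_1(x)\,dx. \tag{1}$$

### 2.3 Second-order Estimator

In time, use an orthonormal boundary-corrected wavelet basis of regularity above the smoothness indices of Section 3 (Cohen et al., 1993). For $L=1,2,4,\dots$, let $\Psi_L$ be the vector of the $O(L)$ basis functions at resolution $L$, with the scaling functions included at $L=1$.

In the covariates, use piecewise polynomials of degree at most $d$ on $k=2^{jd}$ dyadic cubes. Let $k_1$ be the smallest such $k\ge n$, and let $\Phi_{k_1}$ be an orthonormal basis of that space. For $k>k_1$, let $\Phi_k$ be an orthonormal basis of the orthogonal complement of the preceding space in the current one. We choose these bases cube by cube. Thus $\Phi_k$ splits into subvectors $\Phi_{k,\mathcal C}$ of bounded length, supported on disjoint cubes $\mathcal C$ of volume of order $1/k$.

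Put $N=\lfloor c_0n/10\rfloor$. Let $\mathcal I_0$ contain the first $N$ treated units, and let $\mathcal I_1,\dots,\mathcal I_5$ be consecutive samples of $N$ controls. An estimate $\hat f$ of $f_0$ is computed from $\mathcal I_1$. At level $L$, define
$$y_i=\frac1m\sum_{j=1}^m\{Z_{i1j}\Psi_L(t_{i1j})-Z_{i0j}\Psi_L(t_{i0j})\},$$
$$\bar y_L=\frac1N\sum_{i\in\mathcal I_0}y_i,\qquad \hat\xi_k=\frac1N\sum_{i\in\mathcal I_0}\Phi_k(X_i),\qquad \hat B_{kL}=\frac1N\sum_{i\in\mathcal I_2}\frac{\Phi_k(X_i)y_i^\top}{\hat f(X_i)} .$$
Given retained levels $L$, active blocks $(k,L)$ and orthogonal projections $\Pi_{kL}$, the estimator is
$$\hat\tau=\sum_{L\text{ retained}}\Psi_L^\top\hat\tau_L,\qquad \hat\tau_L=\bar y_L-\sum_{k:\,(k,L)\text{ active}}\Pi_{kL}\hat B_{kL}^\top\hat\xi_k. \tag{2}$$
No individual trajectory is reconstructed. If a required sample, here or below, is unavailable, we return zero.

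### 2.4 Learning the Projections

Let $\psi(x)=\operatorname{sign}(x)\log(1+|x|+x^2/2)$ act on symmetric matrices through their eigenvalues. For square matrices $A_j$ and $V>0$, define the robust sum
$$\mathcal S_V\{A_j\}=\vartheta^{-1}\sum_j\psi\{\vartheta(A_j+A_j^\top)/2\},\qquad \vartheta=\sqrt{8\log n/V}.$$
Throughout, $C_1\ge1$ is a sufficiently large constant.

For $m\ge2$, let $y_i'$ and $y_i''$ be the analogues of $y_i$ computed from the first $\lfloor m/2\rfloor$ visits and from the remaining visits. For a projection $R$ and a sample of $N'$ controls, the *within-unit matrix* is
$$\hat\Gamma(R,\lambda)=\mathcal S_V\{Ry_i'y_i''^\top R/N'\},\qquad V=\frac{C_1\lambda L\log n}{nm}. \tag{3}$$

Next, take from $\mathcal I_4$ and $\mathcal I_5$ two samples with independent Poisson$(N/2)$ sizes. Let $\hat B'_{\mathcal C}$ and $\hat B''_{\mathcal C}$ be the sums of $(2/N)\Phi_{k,\mathcal C}(X_i)y_i^\top/\hat f(X_i)$ over these samples. For a projection $Q$ and a number $r$, the *between-unit matrix* is the following robust sum over cubes:
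$$\hat\Omega(Q)=\mathcal S_V\{Q\hat B_{\mathcal C}'^\top\hat B''_{\mathcal C}Q\},\qquad V=\frac{C_1kr\log^2n}{(nm)^2}. \tag{4}$$

**Algorithm 1 (Projection for block $(k,L)$).** The inputs are $r\in[m,L]$ and $r'\in\mathbb N\cup\{\infty\}$.

1. Set $R=I$, $\lambda=C_1$ and $J=\lceil\log_2m\rceil$. Take $J+1$ disjoint parts of $\mathcal I_3$ of size $N'=\lfloor N/(J+1)\rfloor$.
2. For each of the first $J$ parts, compute $\hat\Gamma(R,\lambda)$, remove its $m$ leading eigenvectors from the range of $R$, and replace $\lambda$ by $\lambda/2+17C_1\log^2n/m$.
3. If $r=L$, set $Q=R$. Otherwise compute $\hat\Gamma(R,\lambda)$ on the last part, and let $Q$ project on its $\lceil r\rceil$ leading eigenvectors.
4. Let $Q'$ project on the $r'$ leading eigenvectors of $\hat\Omega(Q)$.
5. Return $\Pi_{kL}=I-R+Q'$.

Eigenvectors are taken within the range of the projection that defines the matrix, and are ordered by signed eigenvalue. If there are fewer than requested, all are taken.

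## 3 Asymptotic Theory

### 3.1 Assumptions

Fix $\alpha,\beta>0$, $\gamma\ge1/2$, $0\le\kappa\le\gamma$, $M\ge2$ and $0<c_0\le1/4$.

**Assumption 2 (Sampling).** Units are i.i.d. Given $(X,D,Y_0,Y_1)$, the visits are i.i.d. The pair $(t_{0j},t_{1j})$ is independent of $(X,D,Y_0,Y_1)$ and has a fixed law with uniform marginals. Given the unit and these times, $Z_{Tj}$ has mean $Y_T(t_{Tj})$ and second moment at most $M^2$.

The two periods may thus share their times or use independent ones. The errors may be heteroscedastic and heavy-tailed.

**Assumption 3 (Smoothness).** With $s=\min\{2(\alpha+\beta),d\}$, we have $f_0\ge1/M$, and each of
$$\|\pi_0\|_{C^\alpha},\qquad \sup_t\|\mu_0(\cdot)(t)\|_{C^\beta},\qquad \|\tau_0\|_{C^\gamma},\qquad \|\Delta Y\|_{C^\kappa}\ \text{(almost surely)},\qquad \|f_0\|_{C^s}$$
is at most $M$.

The case $\kappa=\gamma$ makes the individual changes as smooth as the effect, and $\kappa=0$ only bounds them. Let $\mathcal P$ be the set of laws satisfying Assumptions 1–3. Constants depend only on $d$ and the fixed parameters above. All results hold for $n\ge n_0$, uniformly in $m\ge1$.

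### 3.2 Rates and Tuning

Put $a=\alpha/d$ and $b=\beta/d$. The two known rates in Section 1 combine into
$$\rho_\infty=n^{-1}+n^{-4(a+b)/(1+2a+2b)},\qquad \rho_0=\rho_\infty+(nm)^{-2\gamma/(2\gamma+1)}.$$
For real $k,L>0$, define
$$\ell(k,L)=\min\Big\{L^{-2\gamma},\ k^{-2a-2b},\ k^{-2a}L^{-2\kappa},\ \frac{kL}{n^2m}\Big\},$$
$$h_{\rm b}(k,L)=k^{-2a}\frac{\sqrt{kL}}{nm},\qquad h_{\rm w}(k,L)=k^{-2a}\Big(L^{-2\kappa-1}+\frac{\sqrt{L/n}}{m-1}\Big),$$
with $h_{\rm w}=\infty$ when $m=1$. Our two rates are
$$\rho=\rho_0+\sup_{k,L\ge1}\min\{\ell,h_{\rm b},h_{\rm w}\}(k,L),\qquad \bar\rho=\rho_0+\sup_{k,L\ge1}\ell(k,L). \tag{5}$$

The first three entries of $\ell$ limit the squared confounding bias in block $(k,L)$, and the fourth is the variance of correcting it in every direction. The terms $h_{\rm b}$ and $h_{\rm w}$ measure the bias whose direction escapes the between-unit and within-unit matrices.

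The tuning is as follows. If $a+b>1/2$, first scale $(\alpha,\beta)$ down so that $a+b=1/2$. Let $\hat f$ be the projection density estimator on a tensor wavelet space of regularity above $d$ and dimension $K\asymp n^{d/(s+d)}$. Replace it by the constant one unless $\hat f\ge1/(2M)$ and $\|\hat f\|_{C^\beta}\le C_1$.

For a tolerance $\varrho$, retain the levels with $L^{-2\gamma}>\varrho$. At a retained level, block $(k,L)$ is active if $k=k_1$ or $k^{-2a}\min(k^{-2b},L^{-2\kappa})>\varrho$. We use two versions of (2).

- The estimator $\hat\tau^{\rm lin}$ has $\varrho=\bar\rho$ and all $\Pi_{kL}=I$.
- The estimator $\hat\tau^{\rm sp}$ has $\varrho=\rho$, with $\Pi_{kL}=I$ if $k=k_1$ or $kL/(n^2m)\le\rho$. Its other active blocks use Algorithm 1 with

$$r=\max\Big\{x\in(0,L]:\min\Big(\frac{kx}{n^2m},h_{\rm b}(k,x)\Big)\le\rho\Big\},\qquad r'=\begin{cases}\infty,&kr/(n^2m)\le\rho,\\ \lceil\rho n^2/k\rceil,&\text{otherwise.}\end{cases} \tag{6}$$

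### 3.3 Minimax Risk

**Theorem 1 (Minimax integrated risk).**
$$c\rho\ \le\ \inf_{\hat\tau}\sup_{P\in\mathcal P}E\|\hat\tau-\tau_0\|^2\ \le\ \sup_{P\in\mathcal P}E\|\hat\tau^{\rm sp}-\tau_0\|^2\ \le\ C\rho\log^5n .$$

The lower bound holds even when $f_0\equiv1$ is known. It shows that no further use of the data, including higher-order products of a unit's measurements, improves the exponent obtained from (3) and (4).

### 3.4 Response-linear Estimators

Call an estimator *response-linear* if it has the form $w_0(t)+\sum_{i,T,j}w_{iTj}(t)Z_{iTj}$. The functions $w_0,w_{iTj}\in L^2[0,1]$ may depend arbitrarily on all covariates, groups and observation times, and on external randomization. The estimator of Nie et al. (2026) has this form for any propensity learner, provided its curve fits and outcome learner are linear smoothers tuned without the responses.

**Theorem 2 (Response-linear minimax risk).**
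$$c\bar\rho\ \le\ \inf_{\hat\tau\text{ response-linear}}\ \sup_{P\in\mathcal P}E\|\hat\tau-\tau_0\|^2\ \le\ \sup_{P\in\mathcal P}E\|\hat\tau^{\rm lin}-\tau_0\|^2\ \le\ C\bar\rho\log^3n .$$

Linear estimators are known to be suboptimal for spatially inhomogeneous functions (Donoho and Johnstone, 1998). Here the gap arises from confounding, within ordinary Hölder balls.

### 3.5 Phase Transitions

The rate $\rho_\infty$ is the complete-curve benchmark. Its lower bound remains valid when the curves are revealed, and $\bar\rho\asymp\rho_\infty$ once $m\ge n^{1/(2\gamma)}$. If $\alpha+\beta\ge d/2$, both rates in (5) reduce to that of Cai and Yuan. Below this boundary they can differ.

**Corollary 1 (Smoother propensity score).**

(i) If $\alpha\ge d/4$ or $(2\gamma-1)\alpha\ge(2\gamma+1)\beta$, then $\rho\asymp\rho_0$. If in addition $\alpha+\beta\le d\gamma/(2\gamma+2)$, then $\rho\asymp\rho_\infty$ already for $m=1$.

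(ii) Whenever $\alpha+\beta\le d/2$, the relation $\bar\rho\asymp\rho_\infty$ requires $m\gtrsim n^{2\beta/\{\gamma(d+2\alpha+2\beta)\}}$.

**Corollary 2 (Equal nuisance smoothness).** Suppose $\alpha=\beta\le d/10$ and $\gamma\ge1$. Put $e(p)=\{1+d/(4\alpha)+1/(2\max(\gamma,p))\}^{-1}$. Then
$$\bar\rho\asymp\rho_\infty+(n^2m)^{-e(2\kappa)},\qquad \rho\asymp\begin{cases}\bar\rho,&m=1,\\ \rho_\infty+(n^2m^2)^{-e(2\kappa+1)},&m\ge2.\end{cases}$$

For example, let $\alpha=\beta=\gamma=\kappa=1$ and $d\ge10$. Response-linear estimators reach the complete-curve rate at $m\asymp n^{2/(d+4)}$. The optimal estimator needs only the cube root of that number. Table 1 gives some exponents implied by (5).

**Table 1.** Exponent $x$ in the integrated risk $n^{-x}$.

| $(d,\alpha,\beta,\gamma,\kappa)$ | Response-linear, fixed $m$ | Optimal, $m=1$ | Optimal, fixed $m\ge2$ | Complete curves |
|---|---|---|---|---|
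| $(10,1,1,1,1)$ | $8/15$ | $8/15$ | $6/11$ | $4/7$ |
| $(9,2,1,2,2)$ | $24/31$ | $4/5$ | $4/5$ | $4/5$ |
| $(4,\frac34,\frac14,1,0)$ | $4/7$ | $2/3$ | $2/3$ | $2/3$ |

## 4 Inference and Confidence Bands

### 4.1 Pointwise Confidence Intervals

The gain in Theorem 1 is unavailable at a prespecified time, because the least favorable direction there is a known bump.

**Theorem 3 (Pointwise risk).** For every $t\in[0,1]$,
$$c\bar\rho\le\inf_{\hat\tau}\sup_{P\in\mathcal P}E\{\hat\tau(t)-\tau_0(t)\}^2\le C\bar\rho\log^4n .$$
Any interval that covers $\tau_0(t)$ with probability at least $3/4$ throughout $\mathcal P$ has worst-case expected length at least $c\sqrt{\bar\rho}$.

### 4.2 Simultaneous Confidence Bands

Form $G=\lceil24\log n\rceil$ disjoint groups of $\lfloor n/G\rfloor$ units, and compute $\hat\tau^{\rm lin}$ in each, tuned for that sample size. Let $\tilde\tau$ have as wavelet coefficients the coordinatewise medians of the $G$ estimates.

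**Theorem 4 (Rate-optimal bands).**
$$\inf_{P\in\mathcal P}P\big\{|\tilde\tau(t)-\tau_0(t)|\le C\sqrt{\bar\rho}\,\log^3n\ \text{ for every }t\in[0,1]\big\}\ge1-n^{-1}.$$

By Theorem 3, this width is optimal up to the logarithmic factor.

## 5 Discussion

The cost of sparse observation in functional DiD depends on the two nuisance smoothness indices separately, and on the regularity of the individual curves. When the nuisances are rough, pointwise error and band width can overstate the attainable integrated error by a power of $n$.

The results have several limitations. The bounds match only up to logarithms, the procedures use the smoothness indices and radii, and the band is conservative. We have not studied numerical performance. We do not claim that the condition on $f_0$ is the weakest possible; rough covariate densities are known to change the rates in related problems (Hou and Li, 2026). Adaptation and informative observation times remain open for this model.

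## Appendix: Proofs

Put $k_0=n^{2/(1+2a+2b)}$, so that $k_0^{-2a-2b}=k_0/n^2\le\rho_\infty$. Since $\min\{L^{-2\gamma},L/(nm)\}\le\rho_0$ and $\gamma\ge1/2$,
$$L^{-2\gamma}>\rho_0\ \Longrightarrow\ L<n,\ \ \frac L{nm}\le\rho_0;\qquad\qquad \ell(k,L)>\rho_0\ \Longrightarrow\ n<k<k_0. \tag{7}$$
If $a+b\ge1/2$, then $k_0\le n$, and both rates have order $n^{-1}+(nm)^{-2\gamma/(2\gamma+1)}$. Scaling $(\alpha,\beta)$ down to $a+b=1/2$ therefore preserves the rates and $s$, and enlarges the model up to a change of $M$. In the upper bounds we may assume $a+b\le1/2$ and $s=2(\alpha+\beta)$.

For the upper bounds, view the treated and control units as read from two infinite independent i.i.d. sequences. We analyze the estimator computed from these sequences. The actual estimator differs from it with probability at most $Ce^{-cn}$, and then equals zero, which has a negligible effect on all bounds below.

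### Coefficient bounds and density estimation

We use the following standard wavelet bounds for $0\le q\le\gamma$ (Giné and Nickl, 2016, Chapter 4):
$$\Big|\int g\Psi_{Ll}\Big|\le C\|g\|_{C^q}L^{-q-1/2},\qquad \int|\Psi_{Ll}|\le CL^{-1/2},\qquad \sup_t\sum_l|\Psi_{Ll}(t)|\le CL^{1/2}. \tag{8}$$
Rescaling and Taylor's theorem on each cube give, for $0<q\le d$,
$$\|\Phi_k(x)\|^2\le Ck,\qquad \Big|\Phi_k(x)^\top\!\int g\Phi_k\Big|\le C\|g\|_\infty,\qquad \Big\|\int g\Phi_k\Big\|\le C\|g\|_{C^q}k^{-q/d}\ \ (k>k_1). \tag{9}$$
Write $E_0$ for expectation given $D=0$. At level $L$, set
$$\theta=\int\Delta Y\,\Psi_L,\qquad \Gamma=E_0\theta\theta^\top,\qquad \mu_L(x)=E_0(\theta\mid X=x),$$
$$\xi_k=\int f_1\Phi_k,\qquad B_{kL}=\int\Phi_k\mu_L^\top f_0/\hat f .$$
Block subscripts are omitted when they are clear.

**Lemma 1 (Moments of a block).**

(i) Each coordinate of $\theta$ is at most $CL^{-\kappa-1/2}$ in absolute value, so $\operatorname{tr}\Gamma\le CL^{-2\kappa}$. Given $(X,D,Y_0,Y_1)$, each of $y,y',y''$ has mean $\theta$ and second-moment matrix $\preceq\theta\theta^\top+CI/m$.

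(ii) We have $B^\top B\preceq C\Gamma$. If $k>k_1$, then $\|\xi\|^2\le Ck^{-2a}$, and each column of $B$ has squared norm at most $CL^{-1}\min(k^{-2b},L^{-2\kappa})$.

(iii) Given $\hat f$, the vector $\hat B^\top\hat\xi$ has mean $B^\top\xi$ and covariance $\preceq Ckn^{-2}(\Gamma+I/m)$.

*Proof.* (i) The first claim is (8). The times are uniform and $\Psi_L$ is orthonormal, so one visit's contribution has conditional mean $\theta$ and second-moment matrix $\preceq4M^2I$. The visits are conditionally independent.

(ii) Bessel's and Jensen's inequalities give $\|Bz\|^2\le C\int(\mu_L^\top z)^2f_0\le Cz^\top\Gamma z$. The density $f_1$ is a bounded multiple of $f_0\pi_0/(1-\pi_0)$, so $\|f_1\|_{C^\alpha}\le C$. By (8), each coordinate of $\mu_Lf_0/\hat f$ has $C^\beta$ norm at most $CL^{-1/2}$. Now apply (9) and (i).

(iii) The mean follows from independence of the samples. For a fixed vector $z$,
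$$z^\top(\hat B^\top\hat\xi-B^\top\xi)=\hat\xi^\top(\hat B-B)z+(\hat\xi-\xi)^\top Bz .$$
Since $\operatorname{Cov}\hat\xi\preceq CI/n$, the second term has variance at most $Cz^\top\Gamma z/n$. Given $\hat\xi$, the first is centered, with variance at most $Cn^{-1}E_0[\{\hat\xi^\top\Phi_k(X)\}^2(y^\top z)^2]$. By (9) and $k\ge n$, we have $E\{\hat\xi^\top\Phi_k(x)\}^2\le Ck/n$ for every $x$. Part (i) completes the proof. ∎

**Lemma 2 (Density error).** For each fixed bounded $g$, we have $E\{\int g(1-f_0/\hat f)\}^2\le C\|g\|_\infty^2\rho_\infty$.

*Proof.* Let $\tilde f$ be the projection estimator before replacement, and put $\bar f=E\tilde f$. Note that $K/n\asymp K^{-s/d}\asymp\rho_\infty^{1/2}$. Wavelet approximation gives $\|\bar f-f_0\|_\infty\le CK^{-s/d}$, and $\|\bar f\|_{C^\beta}\le C$ because $s>\beta$.

Bernstein's inequality for the scaling coefficients gives $\|\tilde f-\bar f\|_\infty\le C\sqrt{K\log n/n}$ with probability at least $1-n^{-2}$. On this event, the inverse inequality on the wavelet space yields
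$$\|\tilde f-\bar f\|_{C^\beta}\le CK^b\sqrt{K\log n/n}\le CK^{-a}\sqrt{\log n}\longrightarrow0 .$$
Hence replacement has probability at most $n^{-2}$. When there is no replacement,
$$1-\frac{f_0}{\hat f}=\frac{\tilde f-f_0}{f_0}-\frac{(\tilde f-f_0)^2}{f_0\tilde f}.$$
The variable $\int(g/f_0)\tilde f$ is a sample mean of the $L^2$ projection of $g/f_0$. The first term therefore contributes at most $C\|g\|_\infty^2(n^{-1}+K^{-2s/d})$ to the mean square. The fourth-moment formula for a sample mean gives $\sup_xE\{\tilde f(x)-\bar f(x)\}^4\le C(K/n)^2$. So the second term contributes at most $C\|g\|_\infty^2\{(K/n)^2+K^{-4s/d}\}$. ∎

Let $\tau_L=\int\tau_0\Psi_L$. By Parseval's identity, $\sum_kB_{kL}^\top\xi_k=\int\mu_Lf_1f_0/\hat f$. Equation (1) then gives, at each retained level,
$$\hat\tau_L-\tau_L=U_L-\sum_{k\text{ active}}(\Pi_{kL}\hat B_{kL}^\top\hat\xi_k-B_{kL}^\top\xi_k), \tag{10}$$
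where
$$U_L=(\bar y_L-E\bar y_L)+\int\mu_Lf_1(1-f_0/\hat f)+\sum_{k\text{ inactive}}B_{kL}^\top\xi_k .$$
For either tolerance $\varrho$,
$$\max_lEU_{Ll}^2\le C\varrho/L,\qquad \sum_{L\text{ not retained}}\|\Psi_L^\top\tau_L\|_\infty\le C\sqrt\varrho. \tag{11}$$
Indeed, each coordinate of $\bar y_L$ has variance at most $Cn^{-1}(L^{-1}+m^{-1})\le C\varrho/L$, by (7). Lemma 2 bounds the second term of $U_L$. By Lemma 1(ii), each coordinate of the third is at most $CL^{-1/2}\sum_{k\text{ inactive}}k^{-a}\min(k^{-b},L^{-\kappa})$. These summands decrease geometrically, and the first is at most $\sqrt\varrho$. The second bound in (11) follows from (8).

There are $O(\log n)$ retained levels. Every active $k>k_1$ satisfies $k<k_0\le n^2$, so each level has $O(\log n)$ active blocks. Together with (7), this also gives
$$\frac k{n^2}\le\varrho\ \ \text{for active }k>k_1,\qquad \frac{k_1}{n^2}\Big(1+\frac Lm\Big)\le C\varrho. \tag{12}$$

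### Upper bound for the integrated risk

Theorem 3.1 of Minsker (2018) states the following. If $H_j$ are independent symmetric $p\times p$ random matrices with $\|\sum_jEH_j^2\|\le V$, then for all $\vartheta,x>0$,
$$P\Big\{\Big\|\sum_j\{\vartheta^{-1}\psi(\vartheta H_j)-EH_j\}\Big\|\ge x\Big\}\le2p\exp(-\vartheta x+\vartheta^2V/2).$$

**Lemma 3 (Residual spectrum).** Let $A_j$ be independent random linear maps on a $p$-dimensional Euclidean space. Suppose that $\Omega=\sum_jEA_j$ is symmetric and positive semidefinite, and that $\sum_jEA_jA_j^\top$ and $\sum_jEA_j^\top A_j$ have norm at most $V$. Let $\Pi$ project on the $q\ge1$ leading eigenvectors of $\mathcal S_V\{A_j\}$. With probability at least $1-2pn^{-4}$,
$$\|(I-\Pi)\Omega(I-\Pi)\|\le\operatorname{tr}\Omega/q+2\sqrt{8V\log n}.$$

*Proof.* For $H=(A+A^\top)/2$ we have $H^2\preceq(AA^\top+A^\top A)/2$. Minsker's inequality gives $\|\mathcal S_V-\Omega\|\le x:=\sqrt{8V\log n}$ with the stated probability. For a unit vector $z$ with $\Pi z=0$, the quantity $z^\top\mathcal S_Vz$ is at most the $(q+1)$th eigenvalue of $\mathcal S_V$. By Weyl's inequality, this eigenvalue is at most $\operatorname{tr}\Omega/q+x$. ∎

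*Proof of the upper bound in Theorem 1.* By (10), (11) and the count of blocks, it suffices to show that every active block satisfies
$$E\|\Pi\hat B^\top\hat\xi-B^\top\xi\|^2\le C\rho\log^2n. \tag{13}$$
The pair $(\hat f,\Pi)$ is independent of $\mathcal I_0$ and $\mathcal I_2$. Given this pair, Lemma 1(iii) bounds the mean square in (13) by
$$\|B(I-\Pi)\|^2\|\xi\|^2+\frac{Ck}{n^2}\Big(1+\frac{\operatorname{rank}\Pi}m\Big). \tag{14}$$
With (12), this settles the blocks for which $\Pi=I$ is prescribed. Fix a block that uses Algorithm 1, and condition on $\hat f$.

*The ranks.* Since $k/n^2\le\rho<kL/(n^2m)$, definition (6) gives $m\le r\le L<n$.

Suppose $r<L$. For every $x\in(r,L]$, all four entries of $\ell(k,x)$ exceed $\rho$, and so does $h_{\rm b}(k,x)$. The definition of $\rho$ forces $h_{\rm w}(k,x)\le\rho$. In particular $m\ge2$, so Step 3 is well defined. Taking $x=L$, and then $x\downarrow r$, gives
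$$\frac{\sqrt{L/n}}m\le k^{2a}\rho,\qquad \frac{L^{-2\kappa}}r\le r^{-2\kappa-1}\le k^{2a}\rho. \tag{15}$$

In all cases $\operatorname{rank}Q\le Cr$, and $\operatorname{rank}\Pi\le mJ+\min(Cr,r')$. By (6) and (12), the second term of (14) is at most $C\rho\log n$.

*Step 2.* Suppose that $\|R\Gamma R\|\le\lambda$ and $\lambda\ge1/m$, as is true initially. The matrices $A_i$ in (3) use a fresh sample and have total mean $R\Gamma R$. Conditional independence of $y'$ and $y''$, with Lemma 1(i), gives
$$\sum_iEA_iA_i^\top=\frac1{N'}E_0\{\|Ry''\|^2Ry'y'^\top R\}\preceq\frac{CL}{mN'}R(\Gamma+I/m)R .$$
The same bound holds for $\sum_iEA_i^\top A_i$. As $N'\ge cn/\log n$, the value of $V$ in (3) is valid. Apply Lemma 3 on the range of $R$ and use $L<n$. The updated projection $R_+$ satisfies
$$\|R_+\Gamma R_+\|\le\frac{C_1}m+2\sqrt{\frac{8C_1\lambda\log^2n}m}\le\frac\lambda2+\frac{17C_1\log^2n}m .$$
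The hypothesis thus persists, and after $J$ rounds
$$\|R\Gamma R\|\le\lambda\le C\log^2n/m. \tag{16}$$
For $m=1$ there are no rounds and (16) is immediate.

*Step 3.* If $r=L$, then $R-Q=0$. Otherwise Lemma 1, Lemma 3, (15) and (16) give
$$\|B(R-Q)\|^2\le C\|(R-Q)\Gamma(R-Q)\|\le C\Big(\frac{L^{-2\kappa}}r+\frac{\sqrt{L/n}}m\log^2n\Big)\le Ck^{2a}\rho\log^2n. \tag{17}$$

*Step 4.* If $r'=\infty$, then $Q-Q'=0$. Otherwise $h_{\rm b}(k,r)\le\rho$. By Poisson sampling, the matrices $A_{\mathcal C}$ in (4) are independent, with total mean $QB^\top BQ$. The second-moment formula for a Poisson sum, Cauchy–Schwarz and (9) give
$$E\|\hat B'_{\mathcal C}z\|^2\le Ck\Big\{\frac2N+P(X\in\mathcal C\mid D=0)\Big\}E_0\{1_{\mathcal C}(X)(y^\top z)^2\}\le\frac{Ck}nE_0\{1_{\mathcal C}(X)(y^\top z)^2\}.$$
Sum this bound over an orthonormal basis of the range of $Q$, and separately over cubes. Lemma 1(i), $r\ge m$ and (16) yield
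$$E\|\hat B''_{\mathcal C}Q\|_F^2\le\frac{Cr}{nm},\qquad \sum_{\mathcal C}E\|\hat B'_{\mathcal C}Qz\|^2\le\frac{Ck\log^2n}{nm}\|z\|^2,$$
where $\|\cdot\|_F$ is the Frobenius norm. By independence,
$$E\|A_{\mathcal C}^\top z\|^2\le E\|\hat B''_{\mathcal C}Q\|_F^2\;E\|\hat B'_{\mathcal C}Qz\|^2,$$
and likewise for $A_{\mathcal C}z$. The value of $V$ in (4) is therefore valid. Since $\operatorname{tr}B^\top B\le Ck^{-2b}$, Lemma 3 gives
$$k^{-2a}\|B(Q-Q')\|^2\le C\frac{k^{1-2a-2b}}{n^2\rho}+Ch_{\rm b}(k,r)\log^{3/2}n\le C\rho\log^{3/2}n. \tag{18}$$
The last step uses $k^{1-2a-2b}/n^2\le k_0^{1-2a-2b}/n^2\le\rho^2$.

Finally, $I-\Pi=(R-Q)+(Q-Q')$ and $\|\xi\|^2\le Ck^{-2a}$. By (17) and (18), the first term of (14) is at most $C\rho\log^2n$, unless one of the at most $J+2$ applications of Lemma 3 fails. Failure has probability $O(n^{-2})$, and that term is always bounded by a constant. This proves (13). ∎

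### Mixture inequalities

Write $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. The squared Hellinger distance is jointly convex and subadditive over products, and $H$ bounds the total variation distance.

**Lemma 4 (A hidden sign).**

(i) Let $\zeta$ be a uniform sign. Given $\zeta$, let $Z_j$ be independent signs with means $\zeta x_j$. The two conditional laws satisfy $H^2\le2\sum_jx_j^2$, and $E\{E(\zeta\mid Z)^2\}\le2\sum_jx_j^2$.

(ii) Let $g,g'$ be centered under a probability measure $\Lambda$ and bounded by $\eta\le1/2$. Put $\Lambda_p(g)=\frac12\sum_\pm\{(1\pm g)\Lambda\}^{\otimes p}$. With norms in $L^2(\Lambda)$,
$$H^2\{\Lambda_p(g),\Lambda_p(g')\}\le p(p-1)e^{2p\eta^2}\max(\|g\|^2,\|g'\|^2)\,\|g-g'\|^2 .$$

*Proof.* (i) For the conditional mass functions $p_\pm$,
$$E\{E(\zeta\mid Z)^2\}=\frac12\sum\frac{(p_+-p_-)^2}{p_++p_-}\le H^2(p_+,p_-)\le\sum_j2\big(1-\sqrt{1-x_j^2}\big)\le2\sum_jx_j^2 .$$

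(ii) The density of $\Lambda_p(g)$ is $\sum_{|A|\text{ even}}\prod_{i\in A}g_i$. By the arithmetic–geometric mean inequality it is at least $\prod_i(1-g_i^2)^{1/2}\ge e^{-p\eta^2}$. Terms with different index sets are orthogonal, so
$$H^2\le\frac{e^{p\eta^2}}4\sum_{j\ge2}\binom pj\|g^{\otimes j}-g'^{\otimes j}\|^2 .$$
Telescoping gives $\|g^{\otimes j}-g'^{\otimes j}\|\le j\|g-g'\|\max(\|g\|,\|g'\|)^{j-1}$. Now use $j^2\binom pj\le2p(p-1)\binom{p-2}{j-2}$ and the binomial theorem. ∎

In all constructions below, $P(D=1)=1/2$, $f_0\equiv1$, $Y_0\equiv0$ and $Z_{0j}=0$. The measurement $Z_j=Z_{1j}$ is a sign with mean $\Delta Y(t_j)$, where $t_j=t_{1j}$. Setting $Y_1^0=\mu_0(X)$ for treated units makes conditional parallel trends hold. Let $O$ denote the $m$ visits of a unit.

Fix a nonzero smooth $\phi$ with compact support in $(0,1)^d$, with $|\phi|\le1$ and $\int\phi=0$. Divide $[0,1]^d$ into $k\ge n$ equal cubes. For $\omega\in\{\pm1\}^k$, let $u_\omega$ equal, on each cube $\mathcal C$, the sign $\omega_{\mathcal C}$ times the copy of $\phi$ on that cube. Treated units have $\Delta Y\equiv0$ and $f_1=1+\epsilon u_\omega$, where $0\le\epsilon\le1/2$.

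A control has $\Delta Y=F(\zeta)$ for a latent variable $\zeta$ in a finite set. Given $X=x$, the variable $\zeta$ has density $1+u_\omega(x)w(\zeta)$ with respect to the uniform law. Both $F$ and $w$ are bounded by $1/2$ and centered under the uniform law. With expectations taken under that law,
$$\mu_0(x)=u_\omega(x)E(wF),\qquad \tau_0=-\epsilon\|\phi\|^2E(wF). \tag{19}$$
Let $\nu$ be the law of $O$ when $\zeta$ is uniform, and put $S(O)=E\{w(\zeta)\mid O\}$ under that law. Given $X=x$, a control's record then has law $\{1+u_\omega(x)S\}\nu$. Write $\bar P[\nu,S]$ for the law of the full sample, averaged over uniform $\omega$.

**Lemma 5 (Confounded mixtures).** With norms in $L^2(\nu)$,
$$H^2(\bar P[\nu,S],\bar P[\nu',S'])\le nH^2(\nu,\nu')+\frac{Cn^2}k(\epsilon^2+\|S\|^2+\|S'\|^2)\|S-S'\|^2, \tag{20}$$
$$H^2(\bar P[\nu,S],\bar P[\nu,-S])\le\frac{Cn^2}k\epsilon^2\|S\|^2. \tag{21}$$

*Proof.* Consider the reference law under which $X$ is uniform and independent of $(D,O)$, and controls have $O\sim\nu$. Given $\omega$, one unit has density
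$$1+u_\omega(X)\{D\epsilon+(1-D)S(O)\}$$
with respect to it. Because $\int u_\omega=0$, this is a probability density for any $\nu$ and any $|S|\le1/2$. For the same reason, changing $\nu$ to $\nu'$ with $S'$ fixed gives squared Hellinger distance $H^2(\nu,\nu')/2$ per unit. Thus $H^2(\bar P[\nu,S'],\bar P[\nu',S'])\le nH^2(\nu,\nu')/2$.

Now fix $\nu$. The cube labels of the units are i.i.d. uniform for every $\omega$ and $S$. Given the labels, the mixture factors over cubes. A cube with $p$ units contributes $\Lambda_p(g)$, where $g=\phi(\tilde X)\{D\epsilon+(1-D)S(O)\}$ and $\tilde X$ is the rescaled position in the cube. For $p\sim\text{Binomial}(n,1/k)$ and $k\ge n$, we have $E\{p(p-1)e^{p/2}\}\le Cn^2/k^2$. Lemma 4(ii), summed over cubes, and the triangle inequality give (20).

If $S'=-S$, then $\|g-g'\|\le2\|S\|$ and $\|g+g'\|\le2\epsilon$. Since $\Lambda_p(g')=\Lambda_p(-g')$, we may use the smaller bound. The inequality $(\epsilon^2+\|S\|^2)\min(\epsilon^2,\|S\|^2)\le2\epsilon^2\|S\|^2$ gives (21). ∎

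### Lower bound for the integrated risk

Fix a smooth $\chi$ with compact support in $(0,1)$, with $0\le\chi\le1$ and $\chi(1/2)=1$. For an integer $L$ and $\sigma\in\{\pm1\}^L$, put $\chi_l(t)=\chi(Lt-l+1)$ and $v_\sigma=\sum_l\sigma_l\chi_l$. Then
$$\|v_\sigma\|_{C^q}\le CL^q,\qquad \|u_\omega\|_{C^q}\le Ck^{q/d}. \tag{22}$$
If two laws $P_\pm$ have $H^2\le1/16$, every statistic $U$ satisfies
$$\tfrac12\{E_+(U-1)^2+E_-(U+1)^2\}\ge\int\min(dP_+,dP_-)\ge3/4. \tag{23}$$
We use Assouad's argument in the following form. Suppose mixtures of laws in $\mathcal P$ are indexed by $\sigma$, have targets $zv_\sigma$, and satisfy $H^2\le1/16$ whenever $\sigma,\sigma'$ differ in one coordinate. Put $\hat\sigma_l=\langle\hat\tau,\chi_l\rangle/(z\|\chi_l\|^2)$. Bessel's inequality gives
$$\|\hat\tau-zv_\sigma\|^2\ge z^2\|\chi\|^2L^{-1}\sum_l(\hat\sigma_l-\sigma_l)^2, \tag{24}$$
so by (23) the maximal risk is at least $cz^2$.

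*Proof of the lower bound in Theorem 1.* We first obtain the three terms of $\rho_0$.

(a) Take $\epsilon=0$, zero control curves, and treated curves $\Delta Y\equiv\zeta/2$, where the sign $\zeta$ has mean $\pm cn^{-1/2}$. Lemma 4(i) and (23) give the term $n^{-1}$.

(b) Take instead treated curves $\Delta Y=cL^{-\gamma}v_\sigma$, with $L=\lceil(nm)^{1/(2\gamma+1)}\rceil$. Neighboring laws have $H^2\le2c^2nmL^{-2\gamma-1}\le2c^2$. This gives the term $(nm)^{-2\gamma/(2\gamma+1)}$.

(c) If $a+b<1/2$, use (19) with $k\asymp k_0$, $\epsilon=ck^{-a}$, a sign $\zeta$, $F\equiv\zeta/2$ and $w=\pm ck^{-b}\zeta$. By (21), $H^2\le Cc^4n^2k^{-1-2a-2b}\le Cc^4$. This gives the term $k_0^{-2a-2b}$.

For small $c$ these laws lie in $\mathcal P$, by (22). Parts (a) and (c) remain valid if the curves are observed.

It remains to consider $(k,L)$ with $\min\{\ell,h_{\rm b},h_{\rm w}\}>\rho_0$. By (7), $k>n>L$. Round $k$ up to a $d$th power and $L$ up to an integer. This changes the minimum by a bounded factor; call its new value $\varrho$. For small constants $c_1$ and $c_2\le c_1/8$, set
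$$\epsilon=c_1k^{-a},\qquad \delta=c_2k^a\sqrt\varrho .$$
The inequality $\varrho\le\ell$ gives
$$\delta\le c_2\min(k^{-b},L^{-\kappa}),\qquad \epsilon\delta\le c_2L^{-\gamma},\qquad \epsilon^2\delta^2\le c_2^2\frac{kL}{n^2m}. \tag{25}$$
The inequalities $\varrho\le h_{\rm b}$ and $\varrho\le h_{\rm w}$ give
$$\delta^4\le c_2^4\frac{kL}{n^2m^2},\qquad \delta^2\le2c_2^2\max\Big(\frac{\sqrt{L/n}}{m-1},\,L^{-2\kappa-1}\Big). \tag{26}$$

We will construct $(F_\sigma,w_\sigma)$ with $\|F_\sigma\|_{C^\kappa}\le M$ and $E(w_\sigma F_\sigma)=\delta v_\sigma$, such that neighbors $\sigma,\sigma'$ satisfy
$$nH^2(\nu_\sigma,\nu_{\sigma'})\le Cc_2^4,\qquad \|S_\sigma\|^2+\|S_{\sigma'}\|^2\le Cm\delta^2,\qquad \|S_\sigma-S_{\sigma'}\|^2\le\frac{Cm\delta^2}L. \tag{27}$$
Here the norms are in $L^2(\nu_\sigma)$, and $C$ does not depend on $c_1,c_2$.

This suffices. The propensity score is $(1+\epsilon u_\omega)/(2+\epsilon u_\omega)$, so (19), (22) and (25) place all the laws in $\mathcal P$. By (20) and (25)–(27), neighboring mixtures have
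$$H^2\le Cc_2^4+\frac{Cn^2}k(\epsilon^2+m\delta^2)\frac{m\delta^2}L\le Cc_2^2\le\frac1{16}.$$
The risk is then at least $c\epsilon^2\delta^2\ge c'\varrho$. The construction depends on which term attains the maximum in (26).

*Case 1: $\delta^2\le2c_2^2\sqrt{L/n}/(m-1)$.* This case includes $m=1$. Since $L\le n$ and $\delta\le c_2$, we have $m\delta^2\le1$. Take a single sign $\zeta$ and
$$F_\sigma=2\delta\zeta v_\sigma,\qquad w_\sigma=\zeta/2. \tag{28}$$
Then $\nu_\sigma=\Lambda_m(g_\sigma)$, where $g_\sigma=2\delta Zv_\sigma(t)$ and $\Lambda$ is the law of one visit under a zero curve. Lemma 4(ii) gives
$$H^2(\nu_\sigma,\nu_{\sigma'})\le Cm(m-1)\delta^4/L,$$
which proves the first bound in (27). By Bayes' rule,
$$S_\sigma=\tfrac12\tanh\Big[\sum_jZ_j\operatorname{artanh}\{2\delta v_\sigma(t_j)\}\Big].$$
Under $\nu_\sigma$, every $g\in L^2[0,1]$ satisfies
$$E\Big\{\sum_jZ_jg(t_j)\Big\}^2=m\|g\|^2+4m(m-1)\delta^2\langle g,v_\sigma\rangle^2\le5m\|g\|^2 .$$
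Apply this to $\operatorname{artanh}(2\delta v_\sigma)$, to $\operatorname{artanh}(2\delta v_{\sigma'})$, and to their difference. All three are bounded by $C\delta$, and the difference is supported on an interval of length $1/L$. Since $\tanh$ is 1-Lipschitz, the other two bounds follow.

*Case 2: $\delta^2\le2c_2^2L^{-2\kappa-1}$.* Here we make the marginal law of a control curve independent of $\sigma$. Take $\zeta\in\{\pm1\}^L$, $\eta=c_1L^{-\kappa}$, and
$$F_\sigma=\eta v_\zeta,\qquad w_\sigma=\frac{\delta}{\eta b_L}\sin\Big(\frac{\sigma^\top\zeta}{\sqrt L}\Big),\qquad b_L=\sin(L^{-1/2})\cos^{L-1}(L^{-1/2})\ge\frac{0.4}{\sqrt L}.$$
Then $|w_\sigma|\le4c_2/c_1\le1/2$. Independence of the coordinates gives $E\{\zeta_l\sin(\sigma^\top\zeta/\sqrt L)\}=\sigma_lb_L$, so $E(w_\sigma F_\sigma)=\delta v_\sigma$. The law $\nu_\sigma$ does not depend on $\sigma$, so the first bound in (27) is trivial.

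Let $\zeta$ be uniform and put $\hat\zeta_l=E(\zeta_l\mid O)$. Given the times, the pairs formed by $\zeta_l$ and the measurements in the $l$th interval are independent. Hence the $\hat\zeta_l$ are conditionally independent and centered, and
$$E\Big(\prod_{l\in A}\zeta_l\,\Big|\,O\Big)=\prod_{l\in A}\hat\zeta_l .$$
These products are orthogonal for distinct sets $A$. Also $|\hat\zeta_l|\le1$, and Lemma 4(i) gives $E\hat\zeta_l^2\le2m\eta^2/L$. Expanding a centered function $g(\zeta)$ in the orthonormal products $\prod_{l\in A}\zeta_l$, $A\ne\emptyset$, we obtain
$$E\{E(g\mid O)^2\}\le\frac{2m\eta^2}L\,Eg^2 .$$
Finally, $w_\sigma^2\le CL\delta^2/\eta^2$ and $(w_\sigma-w_{\sigma'})^2\le C\delta^2/\eta^2$. This proves (27) and the theorem. ∎

### Response-linear estimators

*Proof of Theorem 2.* The estimator $\hat\tau^{\rm lin}$ is response-linear by construction. For an active block with $k>k_1$, the first three entries of $\ell(k,L)$ exceed $\bar\rho$, so $kL/(n^2m)\le\bar\rho$. By Lemma 1 and (12), each coordinate of every active block's error has mean square at most $Ckn^{-2}(L^{-1}+m^{-1})\le C\bar\rho/L$. Equations (10) and (11) give
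$$\max_lE(\hat\tau^{\rm lin}_{Ll}-\tau_{Ll})^2\le C\bar\rho\log^2n/L. \tag{29}$$
Summing over coordinates and levels, and adding the truncation error in (11), proves the upper bound.

For the lower bound, Theorem 1 supplies the term $\rho_0$. Take $(k,L)$ with $\ell(k,L)>\rho_0$, round as before, and define $\epsilon,\delta$ with $\varrho=\ell(k,L)$. Then (25) holds, so construction (28) lies in $\mathcal P$.

First replace $v_\sigma$ in (28) by $\pm\chi_*$, where $\chi_*$ is any translate of $\chi(L\,\cdot)$ restricted to $[0,1]$. The two signs give the same $\nu$ and opposite $S$. Lemma 4(i) gives $\|S\|^2\le Cm\delta^2/L$. By (21) and (25), these single-bump mixtures satisfy
$$H^2(\bar P_+,\bar P_-)\le\frac{Cn^2m\epsilon^2\delta^2}{kL}\le\frac1{16}. \tag{30}$$

Now use (28) itself, with $\sigma$ and $\omega$ independent and uniform. For a response-linear estimator, $\hat\sigma_l$ is affine in the measurements. Write $\hat\sigma_l=U+U'$, where $U$ collects the terms involving second-period control measurements in the $l$th interval. Changing the signs of $\sigma_l$ and of these measurements preserves the joint law. It fixes the weights and $U'$, and changes the sign of $U-\sigma_l$. Therefore
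$$E(\hat\sigma_l-\sigma_l)^2=E(U-\sigma_l)^2+EU'^2\ge E(U-\sigma_l)^2 .$$
Given $\sigma_l$, the covariates, groups, times and the measurements entering $U$ have the same joint law as in the single-bump mixture with $\chi_*=\chi_l$. By (23) and (30), $E(U-\sigma_l)^2\ge3/4$. Inequality (24) gives risk at least $c\,\ell(k,L)$. ∎

### Phase transitions

*Proof of Corollary 1.* (i) If $a\ge1/4$, then $h_{\rm b}\le L/(nm)$, so $\min(\ell,h_{\rm b})\le\rho_0$. Suppose $a<1/4$ and $\ell(k,L)>\rho_0$. Then $k<k_0$ and $L<k_0^{(a+b)/\gamma}$. Since $n=k_0^{1/2+a+b}$,
$$h_{\rm b}(k,L)\le k_0^{-3a-b+(a+b)/(2\gamma)}.$$
This is at most $k_0^{-2a-2b}$ when $(2\gamma-1)a\ge(2\gamma+1)b$. The additional condition in (i) is equivalent to $n^{-2\gamma/(2\gamma+1)}\le k_0^{-2a-2b}$.

(ii) Here $\rho_\infty\asymp k_0^{-2a-2b}$. Put $L=k_0^{b/\gamma}$, which is the stated threshold. If $m\le L$, put $z=\sqrt{L/m}\in[1,k_0]$ and $k=k_0/z$. Every entry of $\ell(k,L)$ is at least $z^{2a}k_0^{-2a-2b}$. Thus $\bar\rho/\rho_\infty\ge c(L/m)^a$. ∎

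*Proof of Corollary 2.* The assumptions give $\rho_0\asymp\rho_\infty\asymp k_0^{-4a}$. For $p\ge0$ and $0<\varrho<1$, consider the pairs $k,L\ge1$ satisfying
$$\min(L^{-2\gamma},k^{-4a},k^{-2a}L^{-p})\ge\varrho .$$
On this set, both $kL$ and $k^{1-4a}L$ are largest at
$$k_*=\varrho^{-1/(4a)},\qquad L_*=\varrho^{-1/(2\max(\gamma,p))}.$$
This is immediate if $p\le\gamma$. If $p>\gamma\ge1$, it follows from $k\le k_*$, $L\le L_*(k_*/k)^{2a/p}$ and $2a/p\le1-4a$.

At $(k_*,L_*)$, the inequality $kL/(n^2m)\ge\varrho$ is equivalent to $\varrho\le(n^2m)^{-e(p)}$. The inequality $h_{\rm b}\ge\varrho$ is equivalent to $\varrho\le(n^2m^2)^{-e(p)}$. Taking $p=2\kappa$ gives $\bar\rho$ for all $m$, and $\rho$ for $m=1$.

For $m\ge2$, we may treat the two summands of $h_{\rm w}$ separately, at the cost of a factor two. The first corresponds to $p=2\kappa+1$ and gives the stated term. The second contributes $O(\rho_\infty)$. Indeed, $\ell(k,L)>k_0^{-4a}$ forces $L<k_0^{2a}$ and $kL>k_0$. Since $a\le1/10$,
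$$k^{-2a}\sqrt{L/n}\le k_0^{-2a+4a^2-1/4}\le k_0^{-4a}. \qquad ∎$$

### Confidence intervals and bands

*Proof of Theorem 3.* The upper bound follows from (8), (11), (29) and Minkowski's inequality.

For the lower bound, consider constructions (a) and (c), construction (b) with a single bump centered at $t$, and (30) with $\chi_*$ centered at $t$. One of them gives two mixtures with $H^2\le1/16$ whose targets differ at $t$ by at least $c\sqrt{\bar\rho}$. Inequality (23) gives the risk bound. The total variation distance is at most $1/4$. Under either mixture, an interval with coverage $3/4$ therefore contains both targets with probability at least $1/4$, which gives the length bound. ∎

*Proof of Theorem 4.* Let $\bar\rho'$ be the value of $\bar\rho$ at sample size $n'=\lfloor n/G\rfloor$. From (5),
$$\bar\rho'\le(n/n')^2\bar\rho\le C\bar\rho\log^2n .$$
By (29) and Markov's inequality, a given coefficient in a given group has error above $C\sqrt{\bar\rho'/L}\,\log n$ with probability at most $1/4$. By Hoeffding's inequality, its median has such an error with probability at most $e^{-G/8}\le n^{-3}$. There are $O(n)$ retained coefficients, so all medians meet this bound with probability at least $1-n^{-1}$. On that event, (8) and (11) give
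$$\|\tilde\tau-\tau_0\|_\infty\le C\sqrt{\bar\rho'}\log^2n\le C\sqrt{\bar\rho}\,\log^3n. \qquad ∎$$
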